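# Anti-differentiating the push procedure: A short proof by tracking the error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gleich and Mahoney showed that a form of the "push" procedure for approximating personalized PageRank exactly solves an $\ell_1$-regularized $\ell_2$ cut problem. We give a simpler proof of their theorem. The proof follows the difference between a minimizer and the current iterate. One inequality shows both that this difference stays nonnegative and that it vanishes when nothing is left to push. No Lagrange multipliers, convexity, or positive definiteness are needed, and uniqueness of the minimizer is a by-product. The argument covers weighted graphs, self-loops, and runs that converge without halting. It also determines exactly when the procedure halts.

## 1. Introduction

An algorithm designed to solve one problem approximately sometimes solves a second problem exactly. Gleich & Mahoney (2014) call the search for that second problem *algorithmic anti-differentiation*. Their main example is the push procedure of Andersen et al. (2006), which approximates a personalized PageRank vector by moving residual mass from one vertex at a time. Their Theorem 3 says that if each push moves only the residual in excess of the stopping threshold, then the output is the rescaled solution of a 2-norm cut problem with a 1-norm penalty.

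Their proof certifies the output. It introduces Lagrange multipliers and uses positive definiteness to show that the Karush–Kuhn–Tucker (KKT) conditions are sufficient and have a unique solution. It then builds multipliers from the final residual and checks four conditions. The last of these, complementary slackness, requires tracing each vertex through the run.

In this paper, we start from a minimizer and watch the algorithm approach it. We show (in Section 3.1) that the theorem then follows from a single inequality, used once in an induction and once in a sum. We also use this inequality to decide when the procedure halts (in Section 3.2) and to bound the output of its faster variants (in Section 3.3). Section 4 works through an example.

The theorem is due to Gleich and Mahoney, and comparison arguments of the kind used here have a long history. First, complementarity problems with this sign pattern have solutions that are least elements of polyhedra (Cottle & Veinott, 1972). Second, the idea that legal moves cannot overshoot a stabilizing vector is the *least action principle* for sandpiles (Fey et al., 2010; Levine & Peres, 2010). Our induction is borrowed from there, and our final sum is the standard contraction estimate for PageRank. Third, Fountoulakis et al. (2019) show that proximal gradient iterates increase monotonically to the $\ell_1$-regularized PageRank vector, and Ha et al. (2021) place the support of the push output between the supports of two such vectors.

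Finally, the closest results are two entrywise comparisons with the minimizer. Martínez-Rubio et al. (2023, Proposition 2) give a criterion for a vector to lie below it, proved through the convergence of projected gradient descent. Zhou (2026, Lemma 6) gives a criterion for a vector to lie above it, proved through the nonnegativity of inverses of principal submatrices. Together these offer a second route to the theorem, but it is longer than the original proof, which is the simplest earlier one we know. Our contribution is to obtain both comparisons for the push procedure from one inequality, without either tool. None of the cited results is used in our proofs.

## 2. Notation and background

Let $G=(V,E)$ be a finite undirected graph with positive edge weights and no isolated vertex. Self-loops are allowed. Write $\mathbf A$ for the weighted adjacency matrix, $\mathbf e$ for the all-ones vector, $\mathbf e_j$ for the $j$th unit vector, and $\mathbf e_S$ for the indicator of a set $S$. Put

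$$\mathbf d=\mathbf A\mathbf e,\qquad \mathbf D=\operatorname{diag}(\mathbf d),\qquad \mathbf L=\mathbf D-\mathbf A,\qquad \mathbf d_S=\mathbf D\mathbf e_S,\qquad \operatorname{vol}(S)=\mathbf e^T\mathbf d_S .$$

Inequalities between vectors are entrywise.

Fix $0<\beta<1$ and let

$$\mathbf M=\beta\mathbf A\mathbf D^{-1}.$$

This matrix is nonnegative, and each of its columns sums to $\beta$. Given a probability vector $\mathbf v$, the PageRank system is $(\mathbf I-\mathbf M)\mathbf x=(1-\beta)\mathbf v$. The *residual* of a vector $\mathbf x$ is

$$R(\mathbf x)=(1-\beta)\mathbf v-(\mathbf I-\mathbf M)\mathbf x. \tag{1}$$

## 3. Main theoretical results

Section 3.1 contains the theorem and its entire proof. The other two subsections draw further consequences from that proof.

### 3.1. Relating push to the regularized cut problem

We first describe the optimization problem and the procedure.

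**Definition 1** (Gleich & Mahoney, 2014). Let $S\subseteq V$ and $\alpha>0$. The *localized cut graph* is obtained from $G$ by adding a source $s$ and a sink $t$. Each $j\in S$ is joined to $s$, and each $j\notin S$ to $t$, by an edge of weight $\alpha d_j$.

Let $\mathbf B(S)$ be the incidence matrix of this graph and $\mathbf C(\alpha)$ its diagonal matrix of edge weights. For $\kappa>0$, the regularized cut problem is

$$\begin{array}{ll}\text{minimize}&\tfrac12\|\mathbf B(S)\mathbf z\|_{C(\alpha),2}^2+\kappa\|\mathbf D\mathbf z_G\|_1\\ \text{subject to}& z_s=1,\ z_t=0,\ \mathbf z\ge0.\end{array} \tag{2}$$

Here $\mathbf z_G$ is the restriction of $\mathbf z$ to $V$, and the squared norm is the weighted sum of $(z_i-z_j)^2$ over all edges. Separating the old edges from the new ones, Prob. (2) asks for $\mathbf z_G$ to minimize

$$F(\mathbf u)=\tfrac12\mathbf u^T\mathbf L\mathbf u+\tfrac{\alpha}{2}(\mathbf u-\mathbf e_S)^T\mathbf D(\mathbf u-\mathbf e_S)+\kappa\,\mathbf d^T\mathbf u \quad\text{over } \mathbf u\ge0.$$

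A minimizer exists because $F$ is continuous and $F(\mathbf u)\ge\kappa\,\mathbf d^T\mathbf u$.

The push procedure has parameters $\tau>0$ and $0<\rho\le1$. Call a vertex $j$ *eligible* if $r_j>\tau d_j$.

> Start with $\mathbf x=0$ and $\mathbf r=(1-\beta)\mathbf v$.
>
> While there is an eligible vertex, choose one, $j$, and *push* it:
> $$\delta=r_j-\rho\tau d_j,\qquad \mathbf x\leftarrow\mathbf x+\delta\mathbf e_j,\qquad \mathbf r\leftarrow\mathbf r-\delta(\mathbf I-\mathbf M)\mathbf e_j .$$

This is the procedure of Gleich and Mahoney, written in vector form to accommodate weights and loops. Since $\delta>0$, the vector $\mathbf x$ is nonnegative and nondecreasing. Comparing the updates with (1) shows that $\mathbf r=R(\mathbf x)$ at every step.

A run is *fair* if no vertex stays eligible forever without being pushed. Every run that halts is fair, as is every run that keeps its eligible vertices in a first-in, first-out queue. The *output* of a fair run is its last vector $\mathbf x$ or, if the run is infinite, the limit of $\mathbf x$. The proof shows that this limit exists.

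**Theorem 1** (Gleich & Mahoney, 2014, Theorem 3). *Let $S\subseteq V$ be nonempty, let $0<\beta<1$ and $\tau>0$, and set*

$$\mathbf v=\frac{\mathbf d_S}{\operatorname{vol}(S)},\qquad \alpha=\frac{1-\beta}{\beta},\qquad \kappa=\frac{\tau\operatorname{vol}(S)}{\beta}.$$

*Let $\mathbf z$ be any solution of Prob. (2). Then every fair run with $\rho=1$ has the output $\mathbf x=\mathbf D\mathbf z_G/\operatorname{vol}(S)$.*

**Proof** Put $\mathbf y=\mathbf D\mathbf z_G/\operatorname{vol}(S)$. Since $\mathbf L+\alpha\mathbf D=(\mathbf I-\mathbf M)\mathbf D/\beta$,

$$\nabla F(\mathbf z_G)=(\mathbf L+\alpha\mathbf D)\mathbf z_G-\alpha\mathbf d_S+\kappa\mathbf d=\frac{\operatorname{vol}(S)}{\beta}\bigl(\tau\mathbf d-R(\mathbf y)\bigr).$$

We cannot reduce $F$ by raising a coordinate of $\mathbf z_G$ or by lowering a positive one. Hence $R(\mathbf y)_j\le\tau d_j$, with equality if $y_j>0$.

For any $\mathbf x\ge0$ with residual $\mathbf r$, call $\mathbf g=\mathbf y-\mathbf x$ the *gap*. By (1), $\mathbf r-R(\mathbf y)=\mathbf g-\mathbf M\mathbf g$. Since $g_j>0$ forces $y_j>0$, we get

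$$r_j-\tau d_j\ \le\ g_j-(\mathbf M\mathbf g)_j,\qquad\text{with equality if } g_j>0. \tag{$\star$}$$

*The gap stays nonnegative.* It starts at $\mathbf y\ge0$. A push at $j$ subtracts the left side of $(\star)$ from $g_j$, and when $\mathbf g\ge0$ this amount is at most $g_j$.

*The gap ends at zero.* If the run halts, then $\mathbf r\le\tau\mathbf d$. Thus $g_j\le(\mathbf M\mathbf g)_j$ for every $j$, by $(\star)$ if $g_j>0$ and trivially if $g_j=0$. Summing gives $\mathbf e^T\mathbf g\le\beta\,\mathbf e^T\mathbf g$, so $\mathbf g=0$.

If the run is infinite, then $\mathbf x$ increases to a limit that is at most $\mathbf y$. This limit also has $\mathbf r\le\tau\mathbf d$, since otherwise fairness would force infinitely many pushes of size bounded away from zero. The previous paragraph therefore applies to the limit. ∎

**Remark 1** A fair run always exists, and $\mathbf z$ was an arbitrary solution. So Prob. (2) has only one solution.

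**Remark 2** Fairness excludes only runs for which the conclusion is false. If an eligible vertex $j$ is never pushed again, then $r_j$ never decreases again. The run does not halt, and its limit has $r_j>\tau d_j\ge R(\mathbf y)_j$, so that limit is not $\mathbf y$.

### 3.2. Relating the gap to termination

Keep the setting of Theorem 1. An eligible vertex has $0<r_j-\tau d_j\le g_j$, so $(\star)$ is an equality there. A push at $j$ is therefore the assignment

$$g_j\leftarrow(\mathbf M\mathbf g)_j, \tag{3}$$

in which neither the seed set nor the threshold appears. This explains why the theorem should allow infinite runs.

**Corollary 1** *A run with $\rho=1$ halts if and only if no edge of $G$, loops included, has both ends in the support of $\mathbf z_G$.*

**Proof** Suppose that $y_i,y_j>0$ and $A_{ij}>0$, where possibly $i=j$. Then $g_i$ and $g_j$ start positive, and (3) keeps them positive. A run can halt only at $\mathbf g=0$, so it does not halt.

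Suppose instead that there is no such edge. Since $0\le\mathbf g\le\mathbf y$, we have $(\mathbf M\mathbf g)_j=0$ whenever $g_j>0$. A push at $j$ thus sets $g_j=0$, after which $j$ is never eligible. Each vertex is pushed at most once. ∎

### 3.3. Relating larger pushes to two regularized problems

When $\rho<1$, the size of a push is governed by $\rho\tau$ and the stopping rule by $\tau$. The two steps of the proof then apply to different thresholds. Fix $S$ and $\beta$, with $\mathbf v$ and $\alpha$ as before, and write $\mathbf y(\theta)$ for the vector $\mathbf y$ obtained with $\theta$ in place of $\tau$.

**Corollary 2** *For $0<\rho<1$, every run halts, and its output satisfies*

$$\mathbf y(\tau)\le\mathbf x\le\mathbf y(\rho\tau).$$

**Proof** First use $(\star)$ with threshold $\rho\tau$. Its left side is the size of a push, so the same induction gives $\mathbf x\le\mathbf y(\rho\tau)$ throughout the run. Every push adds more than $(1-\rho)\tau\min_jd_j$ to $\mathbf e^T\mathbf x$, so the run halts.

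Now use $(\star)$ with threshold $\tau$ at the output. Let $\mathbf g=\mathbf y(\tau)-\mathbf x$, and let $\mathbf g^+$ be its positive part. If $g_j>0$, then $g_j\le(\mathbf M\mathbf g)_j\le(\mathbf M\mathbf g^+)_j$. Hence $\mathbf g^+\le\mathbf M\mathbf g^+$, and summing gives $\mathbf g^+=0$. ∎

We do not claim these bounds as new. Ha et al. (2021, Theorem 5) state the corresponding inclusions of supports for the lazy-walk form of push, and the bounds also follow from the two comparison results described in Section 1.

## 4. An illustrative example

Let $G$ be a single edge of weight one joining vertices 1 and 2. Take $S=\{1\}$, $\beta=1/2$, and $\tau=1/12$, so that $\alpha=1$ and $\kappa=1/6$. Then

$$F(\mathbf u)=\tfrac12(u_1-u_2)^2+\tfrac12(1-u_1)^2+\tfrac12u_2^2+\tfrac16(u_1+u_2),$$

which is minimized at $\mathbf y=\mathbf z_G=(1/2,\,1/6)$. Table 1 shows the start of the run with $\rho=1$. As (3) predicts, each push replaces one entry of the gap by half of the other. The gap tends to zero but never reaches it.

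*Table 1. The first four pushes. All vectors are multiplied by 192, so the threshold is 16.*

| Vertex pushed | $\mathbf x$ | $\mathbf r$ | $\mathbf g$ |
|---|---|---|---|
| (start) | (0, 0) | (96, 0) | (96, 32) |
| 1 | (80, 0) | (16, 40) | (16, 32) |
| 2 | (80, 24) | (28, 16) | (16, 8) |
| 1 | (92, 24) | (16, 22) | (4, 8) |
| 2 | (92, 30) | (19, 16) | (4, 2) |

With $\rho=1/2$, the run halts after four pushes at $(106,45)$ in the same units. This lies between $\mathbf y(\tau)=(96,32)$ and $\mathbf y(\tau/2)=(112,48)$, as Corollary 2 requires.

## 5. Discussion and Conclusion

We have proved the theorem of Gleich and Mahoney by following the gap between the iterate and a minimizer. Our proof shares two calculations with theirs, namely the gradient of the objective and the identity $\mathbf r=R(\mathbf x)$. From the optimality conditions it keeps only the one-variable first-derivative test at a minimum. The sufficiency of the KKT conditions, the positive definiteness of $\mathbf L+\alpha\mathbf D$, the construction of multipliers, and the verification of complementary slackness along the run are all replaced by two uses of $(\star)$.

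Gleich and Mahoney also ask for a simple objective that the procedure minimizes exactly when $\rho<1$. Corollary 2 confines the output between the solutions of two explicit problems, but it does not settle that question.
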